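# Short Proofs on the Testability of Instrumental Variables

Claude

*Autonomous unpublished manuscript*

## Abstract

Pearl's instrumental inequality bounds a certain sum of observed probabilities by one. This paper proves it by two equalities, which show that the sum is itself a probability. The argument is simpler than the original. It only ties the one-line counterfactual proof already known, so the aim of finding a strictly simpler proof of the inequality is not met. A substantial simplification is obtained for the companion statement, conjectured by Pearl and proved by Gunsilius, that the model has no testable implications when the treatment is continuous. The proof given here uses a one-time pad and the Borel–Cantelli lemma.

Key words: instrumental variables, structural models, testability, one-time pad.

## 1 INTRODUCTION

An assumption about unmeasured variables can be refuted only if it leaves a trace in the distribution of the measured ones. The standard example is a trial with imperfect compliance. An assignment $Z$ influences the treatment $X$, the treatment influences the outcome $Y$, and hidden traits $U$, independent of the assignment, influence both treatment and outcome. Pearl [1995] showed that this structure leaves a trace, the *instrumental inequality*, when the observed variables are discrete. He conjectured that it leaves none when $X$ is continuous.

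The inequality has since been proved many times. Pearl factorized the joint distribution and bounded a convex combination inside an expectation. Bonet [2001] used response types and linear programming duality, and Evans [2012] cut the arrow from $X$ to $Y$. Poderini et al. [2019] worked with mutually exclusive events. The simplest proof known to me sums the counterfactual bounds of Robins [1989] and Manski [1990], which are derived in a few lines in [Finkelstein & Shpitser 2020, Section 4].

The conjecture took longer. Pearl reports a proof by Cao for countable $Z$, and Bonet sketched an argument for finite $Y$ and $Z$. Gunsilius [2021] treated all distributions in which $X$ has no atoms given $Z$. In the preprint version, which is the one used for comparison here, he makes the treatment equation invertible in $z$ by repeatedly splitting and permuting sets, with an appeal to transfinite induction.

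This paper proves both results directly. Section 2 obtains the inequality, at full strength, from an identity. Section 3 compares that proof with the best earlier one and explains why I do not count it as simpler. It also reads the model as a cipher, a view that leads to the short proof of the conjecture in Section 4.

## 2 THE INSTRUMENTAL INEQUALITY

**Definition 1** (instrumental process) *A distribution of $(X,Y,Z)$ is generated by an instrumental process if it can be realized as*

$$X=g(Z,U),\qquad Y=h(X,U), \tag{1}$$

*with $U$ independent of $Z$. Here $g$ and $h$ are measurable maps into the domains of $X$ and $Y$, and the domain of $U$ is unrestricted.*

A discrete variable may have a finite or countably infinite domain. In the discrete case, $z$ ranges over the values of positive probability.

**Theorem 1** [Pearl 1995] *If discrete variables $X,Y,Z$ are generated by an instrumental process, then for every $x$,*

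$$\sum_y \max_z P(x,y|z)\le 1. \tag{2}$$

**Proof** For any map $s$ from values of $Y$ to values of $Z$,

$$\sum_y P(x,y|s(y))=\sum_y P\big[g(s(y),U)=x,\ h(x,U)=y\big]=P\big[g(s(h(x,U)),U)=x\big]. \tag{3}$$

The first equality is Eq. (1) together with the independence of $U$ and $Z$. The second splits the event on the right according to the value of $h(x,U)$. Taking $s(y)$ to be a maximizing $z$ shows that the sum in Eq. (2) is a probability. □

When $Z$ has infinitely many values and a maximum is not attained, read it as a supremum. For $0<\theta<1$, choose each $s(y)$ to achieve at least $\theta$ times the supremum. Eq. (3) then bounds the sum by $1/\theta$, and we let $\theta\to1$.

## 3 COMPARISONS AND INTUITIONS

The known counterfactual proof observes that

$$P(x,y|z)\le P[h(x,U)=y\,|\,z]=P[h(x,U)=y], \tag{4}$$

then maximizes over $z$ and sums over $y$. Eq. (3) dispenses with this termwise estimate, but it pays by introducing the selector $s$. Its ingredients are also old: the selector is Pearl's, and the disjointness of the events in the middle sum is Lemma 2 of [Bonet 2001]. Each of the two proofs uses Eq. (1) once, independence once, and additivity once. I see no step that can be removed from either.

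What Eq. (3) adds is an exact meaning for the sum. Suppose an experimenter is told the outcome $h(x,u)$ that each subject would have under treatment $x$, and picks the assignment from that information alone. For finite $Z$, the left side of Eq. (2) is the largest fraction of subjects who can thereby be led to take treatment $x$. Equality holds exactly when some such rule succeeds with almost every subject.

A second reading comes from the case $Y=Z$, with finite domains. Eq. (2) becomes $\sum_z P(x|z)\le1$, and summing over $x$ shows that $X$ has at least as many values as $Z$. This is Shannon's [1949] bound on the number of keys in a perfect cipher. The message is $Z$, the ciphertext is $U$, the key is $X$, and $h$ deciphers. Independence of $U$ and $Z$ is perfect secrecy. In this example the model fails when the key is too short, which suggests that a treatment carrying unlimited randomness will never make it fail.

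## 4 THE CONTINUUM DECIPHERED

In this section the variables take values in standard Borel spaces, such as $\mathbb R^d$. Each such space is Borel isomorphic to a Borel subset of $[0,1]$, so we may assume that $X,Y\in[0,1]$. The probability space is enlarged by independent uniform variables as needed. A *sign* is a variable with values $\pm1$, and it is *fair* if the two values are equally likely.

**Definition 2** (conditionally atomless) *$X$ is atomless given $W$ if, for almost every $w$, the conditional distribution of $X$ given $W=w$ assigns probability zero to every point.*

This holds in particular when there is a conditional density $f(x|w)$. The next lemma enciphers one sign $S$, using a key $k(X)$ read off the treatment. The choice of $k$ is the one-bit case of the hashing argument of Bennett et al. [1988] and Impagliazzo et al. [1989].

**Lemma 1** *Let $X$ be atomless given $W$, let $S$ be any sign, and let $\epsilon>0$. There exist a Borel function $k:[0,1]\to\{\pm1\}$ and a fair sign $C$, independent of $W$, such that*

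$$P[S\ne C\,k(X)]<\epsilon .$$

**Proof** Partition $[0,1]$ into intervals $I_1,\dots,I_N$ of equal length, and put

$$p_j=P(X\in I_j|W),\qquad a_j=E[S\,1_{\{X\in I_j\}}|W].$$

Since $|a_j|\le p_j$ and $\sum_jp_j=1$, we have $\sum_j a_j^2\le\max_j p_j$. An atomless distribution on $[0,1]$ has a uniformly continuous distribution function, so $\max_jp_j\to0$ almost surely as $N\to\infty$. By bounded convergence, we can fix $N$ with $E\sum_ja_j^2<\epsilon^2$.

The average of $(\sum_j \sigma_ja_j)^2$ over all $\sigma\in\{\pm1\}^N$ is $\sum_ja_j^2$. Hence some fixed $\sigma$ has $E(\sum_j\sigma_ja_j)^2<\epsilon^2$. Let $k=\sigma_j$ on $I_j$. Then

$$m=E[S\,k(X)|W]=\sum_j\sigma_ja_j$$

satisfies $E|m|\le (Em^2)^{1/2}<\epsilon$.

Given $W$, the more likely value of $S\,k(X)$ has probability $(1+|m|)/2$. When that value occurs, reverse it with probability $|m|/(1+|m|)$, using fresh randomness. Leave the sign unchanged in all other cases, and call the result $C$. Given $W$, a reversal has probability $|m|/2$, so each value of $C$ has conditional probability exactly $1/2$. Thus $C$ is fair and independent of $W$. Finally, $S\ne C\,k(X)$ only after a reversal, which has probability $E|m|/2<\epsilon$. □

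**Theorem 2** (Pearl's conjecture; [Gunsilius 2021]) *Every distribution of $(X,Y,Z)$ in which $X$ is atomless given $Z$ is generated by an instrumental process.*

**Proof** Write the binary digits of $Y$ as signs, and let $S_1,S_2,\dots$ list them in a fixed order in which each digit appears infinitely often. For $n=1,2,\dots$ in turn, apply Lemma 1 with

$$S=S_n,\qquad W=(Z,C_1,\dots,C_{n-1}),\qquad \epsilon=2^{-n},$$

to obtain $k_n$ and $C_n$. The hypothesis of the lemma holds at each step. Indeed, $(C_1,\dots,C_{n-1})$ has finitely many values $c$, and whenever $P(c|z)>0$,

$$P(X\in\cdot\,|z,c)\le P(X\in\cdot\,|z)\,/\,P(c|z),$$

so the extra conditioning creates no atoms.

Each $C_n$ is independent of $(Z,C_1,\dots,C_{n-1})$, so the whole sequence $C=(C_1,C_2,\dots)$ is independent of $Z$. By the Borel–Cantelli lemma, almost surely

$$S_n=C_n\,k_n(X)\quad\text{for all sufficiently large } n. \tag{5}$$

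Each digit of $Y$ is therefore the limit superior of $C_nk_n(X)$ along the indices at which that digit is listed. This defines a Borel function $h$ with $Y=h(X,C)$ almost surely.

It remains to generate $X$. Let $V$ be uniform on $(0,1)$ and independent of $(Z,C)$, and take the conditional quantile function

$$g(z,c,v)=\inf\{t\in[0,1]:P(X\le t|z,c)\ge v\}.$$

Put $X'=g(Z,C,V)$. Then $(X',Z,C)$ has the distribution of $(X,Z,C)$, and so $(X',h(X',C),Z)$ has the distribution of $(X,Y,Z)$. This is Eq. (1) with $U=(C,V)$, which is independent of $Z$. □

**Remark** The route proposed by Pearl and followed by Gunsilius first makes $g$ one-to-one in $z$, and then lets $h$ recover $z$. Lauritzen's modular shift, which Pearl used when $X$ and $Z$ are independent, is already a one-time pad of this kind. The saving above comes from constructing $h$ first and tolerating finitely many deciphering errors, after which an ordinary quantile function serves as $g$.

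**Remark** Theorem 2 reproduces the joint distribution exactly, and hence the conditional distribution of $(X,Y)$ for almost every $z$. This is what nontestability requires. Gunsilius states in addition that the treatment equation can be made invertible in its disturbance. That refinement is not claimed here.

## References

[Bennett et al. 1988] Bennett, C.H., Brassard, G., and Robert, J.-M., "Privacy amplification by public discussion," *SIAM Journal on Computing*, 17, 210–229, 1988.

[Bonet 2001] Bonet, B., "Instrumentality tests revisited," in *Uncertainty in Artificial Intelligence*, 48–55, 2001. arXiv:1301.2258.

[Evans 2012] Evans, R.J., "Graphical methods for inequality constraints in marginalized DAGs," 2012. arXiv:1209.2978.

[Finkelstein & Shpitser 2020] Finkelstein, N., and Shpitser, I., "Deriving bounds and inequality constraints using logical relations among counterfactuals," in *Uncertainty in Artificial Intelligence*, 2020. arXiv:2007.00628.

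[Gunsilius 2021] Gunsilius, F.F., "Nontestability of instrument validity under continuous treatments," *Biometrika*, 108, 989–995, 2021. Preprint arXiv:1806.09517, version of October 2019.

[Impagliazzo et al. 1989] Impagliazzo, R., Levin, L.A., and Luby, M., "Pseudo-random generation from one-way functions," in *ACM Symposium on Theory of Computing*, 12–24, 1989.

[Manski 1990] Manski, C.F., "Nonparametric bounds on treatment effects," *American Economic Review, Papers and Proceedings*, 80, 319–323, 1990.

[Pearl 1995] Pearl, J., "On the testability of causal models with latent and instrumental variables," in *Uncertainty in Artificial Intelligence*, 435–443, 1995. arXiv:1302.4976.

[Poderini et al. 2019] Poderini, D., Chaves, R., Agresti, I., Carvacho, G., and Sciarrino, F., "Exclusivity graph approach to instrumental inequalities," in *Uncertainty in Artificial Intelligence*, 2019. arXiv:1909.09120.

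[Robins 1989] Robins, J.M., "The analysis of randomized and non-randomized AIDS treatment trials using a new approach to causal inference in longitudinal studies," in *Health Service Research Methodology: A Focus on AIDS*, 113–159, U.S. Public Health Service, 1989.

[Shannon 1949] Shannon, C.E., "Communication theory of secrecy systems," *Bell System Technical Journal*, 28, 656–715, 1949.
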